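# The number of tilting parameters in importance sampling for copula models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transform likelihood ratio method writes a copula model as a function of a random vector and tilts that vector exponentially. We ask how many components the vector needs if it is chosen once for the model and must serve all upper corner events. For every absolutely continuous copula in dimension $d$, we construct a vector with $d+1$ components whose relative error vanishes at any prescribed rate as the event becomes rare. This is an existence result, and no bound on computing time is claimed. For every even $d\ge4$, we give an absolutely continuous copula for which every vector with at most $d$ components reduces the variance of crude Monte Carlo by at most a polylogarithmic factor, along some sequence of corner events. For $d=2$, we give one for which no vector with two components is logarithmically efficient. For every $d\ge2$, we give one for which no vector with $d$ components has vanishing relative error.

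**Keywords:** Copula, Exponential family, Importance sampling, Lower bound, Transform likelihood ratio.

**MSC2020 subject classifications:** 65C05, 62H05.

## 1. Introduction

Joint exceedance probabilities are among the basic quantities computed from a dependence model. Let $X=(X_1,\ldots,X_d)'$ have continuous marginal distribution functions $F_1,\ldots,F_d$, and consider
$$u=P(X>a)=P(X_1>a_1,\ldots,X_d>a_d).$$
We call $\{X>a\}$ a corner event. Its probability depends only on the copula of $X$ and the numbers $F_i(a_i)$.

Crude Monte Carlo needs about $1/u$ samples to estimate $u$. Cheng, Fuh and Pang [5] reduce this cost with the transform likelihood ratio (TLR) method of Kroese and Rubinstein [9]. They write $X=g(V)$ and select the exponential tilt of $V$ with the smallest variance. For the events $\{X_1>p,X_2>p\}$, they prove logarithmic efficiency for the standard normal model, and bounded relative error for the standard $t$ model with $\nu>2$ and for the Clayton copula. In their general scheme $V$ has $d$ components. Their Clayton sampler uses $d+1$, and they regard the additional variable as a source of inefficiency.

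Other work improves the proposal for particular models. Fuh and Wang [7] enlarge the tilting family by sufficient statistics. Botev [4] obtains bounded or vanishing relative error for Gaussian orthants, and Nagaraj et al. [12] treat Gaussian copulas. Li et al. [10] quantify the loss of the Gaussian mean shift and study non-Gaussian proposals. Arbenz et al. [1] give proposals for general copulas. Negative results, such as those of Glasserman and Wang [8], Bassamboo et al. [3] and Bai et al. [2], concern a specified representation of the model. We know of no earlier lower bound for copula simulation that holds for all transformations at once. The dimension needed by an exponential family has been studied by Rauh [14] for a different task, the approximation of all distributions on a finite set.

This paper determines how far the TLR method can go when the transformation is free. We make four contributions. First, $d+1$ parameters give arbitrarily fast vanishing relative error, uniformly over corner events, for every absolutely continuous copula. Second, in every even dimension there is such a copula for which $d$ parameters cannot give logarithmic efficiency. For even $d\ge4$, they gain only a polylogarithmic factor over crude Monte Carlo on some sequence of corner events. Third, $d+1$ is the least number of parameters that guarantees vanishing relative error in every dimension $d\ge2$. Fourth, the positive result can fail if the components of $V$ must be independent, or if the copula is singular.

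Section 2 defines the efficiency criteria. Section 3 gives the construction, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the two appendices.

## 2. Uniform Efficiency of the Transform Likelihood Ratio Method

Let $V$ be a random vector in $\mathbb R^m$ on the same probability space as $X$. Put
$$\psi(\theta)=\ln E[e^{\theta'V}],\qquad \Theta=\{\theta:\psi(\theta)<\infty\},\qquad \frac{dQ_\theta}{dP}=e^{\theta'V-\psi(\theta)}.$$
For an event $A$ with $u=P(A)>0$, the estimator $1_A\,dP/dQ_\theta$ is unbiased under $Q_\theta$. Its second moment is
$$G(\theta)=E\big[1_Ae^{-\theta'V+\psi(\theta)}\big].$$
Define
$$R(A)=\inf_{\theta\in\Theta}\frac{G(\theta)}{u^2}.$$
Thus $R(A)-1$ is the relative variance of one sample under optimal tilting. Crude Monte Carlo corresponds to $\theta=0$, so $1\le R(A)\le1/u$.

All corner events below have positive probability. We say that $V$

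- is *logarithmically efficient* if $\ln R(A)/\ln(1/u)\to0$,
- has *bounded relative error* if $R(A)=O(1)$,
- has *vanishing relative error* if $R(A)\to1$,

in each case along every sequence of corner events with $u\to0$.

**Remark 1.** The parameter $\theta$ may depend on the event, but $V$ may not. Otherwise the choice $V=1_A$ would make the question trivial. In [5], the conditional inverse method and the Gaussian mean shift have $m=d$, and the Marshall–Olkin method has $m=d+1$. The $t$ copula sampler tilts linear functions of the fixed vector $(\sqrt{Y/\nu}\,Z,\,Y/\nu)$, so it fits the definition with $m=d+1$. Our lower bounds assume no smoothness, monotonicity or moment condition on $V$. They do not even require $X=g(V)$.

## 3. Importance Sampling with $d+1$ Parameters

**Theorem 1.** *Suppose that $X$ has continuous margins and an absolutely continuous copula. Let $\omega:(0,1]\to(0,1]$ be nondecreasing. There is a bounded random vector $V\in\mathbb R^{d+1}$, with $X=g(V)$ almost surely for a Borel map $g$, such that every corner event $A$ has a parameter $\theta$ satisfying*
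$$\frac{dP}{dQ_\theta}\le(1+\omega(u))\,u\quad\text{almost surely on }A.$$
*In particular, $R(A)\le1+\omega(u)$.*

Theorem 1 is proved in Appendix 1.

To describe $V$, let $U_i=1-F_i(X_i)$, $S(b)=P(U\le b)$ and $D=S(U)$. The variable $D$ is the probability of the corner whose apex is $X$. We show in the proof that $D>0$ almost surely.

**Construction of the Transformation**

1. Put $t_0=1$ and $t_1=1/2$. For $n\ge0$, set $\varepsilon_n=\omega(t_{n+1})/8$ and $\gamma_n=\varepsilon_nt_{n+1}$, and choose $t_{n+2}\in(0,t_{n+1}/2]$ with
$$P(D\le t_{n+2})\le\gamma_n.\tag{1}$$
Define the level $N$ by $t_{N+1}<D\le t_N$.

2. Choose $1=K_0\le K_1\le\cdots$ with
$$\exp\{-(\varepsilon_n/d)\,e^{K_{n+1}\gamma_n/d}\}\le\gamma_n.\tag{2}$$
For $j\ge0$ and $x\in[0,1]$, put
$$h_j(x)=\exp\{K_jx-2(K_0+\cdots+K_j)\},\qquad i(j)=1+(j\bmod d).$$

3. Index the components of $V$ by residues modulo $d+1$, and set
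$$V_{j\bmod(d+1)}=-h_j(U_{i(j)}),\qquad j=N,\ldots,N+d.$$

Rarer corners require steeper functions $h_j$. When the level increases by one, exactly one component of $V$ is replaced. The other $d$ components keep their definitions and still involve all $d$ coordinates. By (1), almost all the probability of a corner lies in two consecutive levels, so these $d$ components suffice for it.

**Remark 2.** Exponential rescaling of the coordinates is a known device. Pach and Tardos [13] use it to represent the orthants of a finite subset of $\mathbb R^d$ by half-spaces in $\mathbb R^d$. The additional component above allows one transformation to handle infinitely many scales.

**Remark 3.** Remark 5 of [5] relates bounded relative error to the speed at which $u$ decays, and suggests an extension to comparable thresholds. Once $V$ may be chosen freely, neither matters. However, our $V$ is defined through the survival function of $X$, and we give no fast method for computing $\psi$ or sampling from $Q_\theta$. Theorem 1 concerns the attainable variance only.

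## 4. Lower Bounds for Copula Models

The examples in Subsections 4.1 and 4.2 have densities. The law of such a vector is absolutely continuous with respect to the product of its margins, so its copula is absolutely continuous. Hence Theorem 1 applies to each of them.

### 4.1. Logarithmic Efficiency in Even Dimensions

**Theorem 2.** *(i) Let $d=2k\ge4$. There is a random vector $X\in\mathbb R^d$ with a density such that, for every $V$ of dimension at most $d$, some sequence of corner events with $u\to0$ satisfies*
$$R(A)\ge\frac{1}{u\,\{\ln(1/u)\}^{c_d}},\qquad c_d=6\cdot3^k.\tag{3}$$

*(ii) There is a random vector $X\in\mathbb R^2$ with a density such that, for every $V$ of dimension at most $2$,*
$$\limsup_{u\to0}\frac{\ln R(A)}{\ln(1/u)}\ge\frac12,$$
*where $A$ ranges over corner events.*

Theorem 2 and the other results of this section are proved in Appendix 2.

For the model in (i), removing one parameter changes the worst-case relative variance from an arbitrarily small $\omega(u)$ to $u^{-1+o(1)}$. The model has infinitely many levels. If $m\le d$, a topological argument shows that an efficient $V$ must converge to a nondegenerate limit as the level grows. Points shared by many corner events then force the same limit to be degenerate.

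### 4.2. Vanishing Relative Error in All Dimensions

The densities in Theorem 2 vanish on open sets, and the corner events used there become rare while their thresholds stay bounded. The next example has a positive density and uses only the joint upper tail.

**Theorem 3.** *For every $d\ge2$, there are $\epsilon_d>0$ and a random vector $X$ with an everywhere positive density on $\mathbb R^d$ such that every $V$ of dimension at most $d$ satisfies*
$$\limsup_{\min_ia_i\to\infty}R(\{X>a\})\ge1+\epsilon_d.$$

**Corollary 1.** *Let $d\ge2$. Consider the least $m$ such that every absolutely continuous $d$-dimensional copula admits an efficient $V\in\mathbb R^m$. For vanishing relative error, it is $d+1$. For bounded relative error or logarithmic efficiency, it is $d+1$ when $d$ is even, and it is $d$ or $d+1$ when $d$ is odd.*

### 4.3. Independent Inputs and Singular Copulas

The conditional inverse and Marshall–Olkin methods tilt independent variables. Under this restriction, additional parameters need not help.

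**Proposition 1.** *For the model of Theorem 2(i), conclusion (3) also holds for every $V$ with independent components, whatever its finite dimension.*

Absolute continuity cannot be omitted from Theorem 1 either.

**Proposition 2.** *Let $X=(Y,-Y,Z)'$, where $Y$ and $Z$ are independent and uniform on $(0,1)$. No $V$ of finite dimension has vanishing relative error.*

## 5. Conclusions

For corner events of absolutely continuous copulas, $d+1$ tilting parameters always allow vanishing relative error, and for $d\ge2$ no smaller number does. In even dimensions the same number is needed for logarithmic efficiency. Consequently, in even dimensions no choice of transformation makes a $d$-parameter TLR scheme efficient for all such copulas.

We have not determined whether $d$ parameters always suffice for logarithmic efficiency or bounded relative error when $d\ge3$ is odd. We also do not know whether the exponent $1/2$ in Theorem 2(ii) is the largest possible. A practical question is for which parametric copulas a transformation like that of Section 3 can be sampled cheaply.

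## Appendix 1: Proof of Theorem 1

We first show that $P(D=0)=0$. Let $Z=\{b\in[0,1]^d:S(b)=0\}$. If $x<b$ coordinatewise for some $b\in Z$, then $x\le b'$ for a rational $b'\in Z$. The set of such $x$ therefore has probability zero under the law of $U$. The rest of $Z$ meets each line parallel to $(1,\ldots,1)$ at most once, so it is Lebesgue null. Absolute continuity gives $P(U\in Z)=0$. Hence the choices in (1) are possible and $N$ is finite almost surely.

The definition of $h_j$ gives
$$\max h_j=e^{-K_j}\min h_{j-1},\qquad j\ge1.\tag{4}$$
Thus $V$ is bounded, and the functions $h_j$ have disjoint ranges. The component of $V$ with the largest absolute value identifies $N$. The other $d$ components then determine $U$, and hence $X$ almost surely. This defines $g$.

Up to a null set, a corner event has the form $A=\{U\le b\}$. Choose $n$ with $t_{n+1}<u\le t_n$. Choose $\theta$ so that
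$$T:=-\theta'V=\frac{\varepsilon_n}{d}\sum_{j=n+1}^{n+d}\frac{|V_{j\bmod(d+1)}|}{h_j(b_{i(j)})}.$$
The numerator of the $j$th term is $h_{j'}(U_{i(j')})$, where $j'\in[N,N+d]$ and $j'\equiv j\pmod{d+1}$.

On $A$ we have $D\le u$, so $N\ge n$ and therefore $j'\ge j$. If $j'=j$, the $j$th ratio is at most $1$ because $U\le b$. If $j'>j$, it is at most $1$ by (4). Hence
$$T\le\varepsilon_n\quad\text{on }A.\tag{5}$$

Next we bound $E[e^{-T}]$. The event
$$B=\{U_i\le b_i+\gamma_n/d\text{ for all }i\}\cup\{N\ge n+2\}$$
has probability at most $u+2\gamma_n$, by (1) and the uniform margins of $U$. Outside $B$ there are two cases.

- If $N\in\{n,n+1\}$, then $j'=j$ in every term. The indices $i(j)$ run through $1,\ldots,d$, so one ratio is at least $e^{K_{n+1}\gamma_n/d}$.
- If $N<n$, then $j'<j$ for $j=n+d$. By (4), this ratio is at least $e^{K_{n+1}}$.

In both cases $e^{-T}\le\gamma_n$ by (2). Since $T\ge0$,
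$$E[e^{-T}]\le u+3\gamma_n\le(1+3\varepsilon_n)u.$$
Combining this with (5) and $\varepsilon_n\le1/8$, we obtain on $A$
$$\frac{dP}{dQ_\theta}=e^TE[e^{-T}]\le e^{4\varepsilon_n}u\le(1+8\varepsilon_n)u\le(1+\omega(u))u.\qquad\Box$$

## Appendix 2: Proofs of Theorems 2–3, Corollary 1, and Propositions 1–2

Appending zero components to $V$ does not change $R$. In Theorems 2 and 3 we therefore assume $m=d$. The first lemma converts a variance bound into an affine function that approximately separates an event from its complement.

**Lemma 1.** *Let $P(A)=u\in(0,1)$ and $L=\ln(1/u)$.*

*(a) If $\alpha,\beta\in(0,1]$ and $R(A)<\alpha\beta/u$, there is an affine function $f$ with*
$$P(f(V)>-2)\le\alpha,\qquad P(f(V)\notin[2,2L]\mid A)\le e^4\beta+u,\qquad E[1_Ae^{|f(V)|}]<\infty.$$

*(b) If $R(A)<1+\epsilon$, there is an affine function $f$ with $E|e^{-f(V)}-1_A|\le u\sqrt\epsilon$.*

**Proof.** Write $\ell(v)=\theta'v-\psi(\theta)$, so that $E[e^{\ell(V)}]=1$ and $E[1_Ae^{-\ell(V)}]=G(\theta)$.

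For (a), take $G(\theta)\le\alpha\beta u$ and $f=\ell+\ln\alpha-2$. Markov's inequality gives
$$P(f(V)>-2)\le\alpha,\qquad P(f(V)>2L)\le u^2,\qquad P(A,\ f(V)<2)\le e^4G(\theta)/\alpha.$$
The two expectations above give the integrability.

For (b), take $G(\theta)\le(1+\epsilon)u^2$ and $f=-\ell-\ln u$. Then
$$E|e^{-f(V)}-1_A|=E_{Q_\theta}|u-1_Ae^{-\ell(V)}|\le(G(\theta)-u^2)^{1/2}.\qquad\Box$$

The next lemma is where the dimension enters Theorem 2. Its geometric step is an obstruction of van Kampen–Flores type. See [11] for the method, and Rörig and Sanyal [15] for related obstructions for products of polygons. Its counting step is the standard convexity argument for complete multipartite hypergraphs, cf. Erdős [6]. We use the Borsuk–Ulam theorem in the following form: a continuous odd map from the $k$-dimensional sphere to $\mathbb R^k$ has a zero.

**Lemma 2.** *Let $\xi_1,\ldots,\xi_k$ be independent random indices with finitely many values. Let $\Delta$ be the convex hull of finitely many random points in $\mathbb R^{2k}$, which may depend on these indices. Let $f_{i,j}$ be fixed affine functions, and let $\xi_i'$ be a copy of $\xi_i$ independent of $\Delta$. Suppose that, for every $i$,*
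$$P(f_{i,\xi_i}>0\text{ on }\Delta)\ge1-\epsilon,\qquad P(f_{i,\xi_i'}<0\text{ on }\Delta)\ge1-\epsilon.$$
*Then every affine hyperplane $H$ satisfies*
$$P(\Delta\cap H\ne\emptyset)\le(k3^{k+1}\epsilon)^{1/3^k}.$$

**Proof.** We first show that there are no affine functions $\phi_{ij}$ ($1\le i\le k$, $1\le j\le3$) and points $v_J\in H$ ($J\in\{1,2,3\}^k$) with
$$\phi_{ij}(v_J)>0\ \text{ if }J_i=j,\qquad\phi_{ij}(v_J)<0\ \text{ if }J_i\ne j.\tag{6}$$
The arrays $(c_{ij})$ for which $\sum c_{ij}\phi_{ij}$ is constant on $H$ form a space of dimension at least $3k-(2k-1)=k+1$. The median of three numbers is a continuous odd function. By the Borsuk–Ulam theorem, some nonzero array in this space has median zero in every row.

Let $J_i^+$ index a largest entry of row $i$, and let $J_i^-$ index a smallest entry. Under (6), every term $c_{ij}\phi_{ij}$ is nonnegative at $v_{J^+}$ and nonpositive at $v_{J^-}$. The terms with $c_{ij}\neq0$ do not vanish there. The sum is therefore not constant on $H$, a contradiction.

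Now draw independent copies $\xi_{i1},\xi_{i2},\xi_{i3}$ of each $\xi_i$. Given these, draw the sets $\Delta_J$ independently, using the conditional law of $\Delta$ given $(\xi_1,\ldots,\xi_k)=(\xi_{1J_1},\ldots,\xi_{kJ_k})$. Jensen's inequality, applied once in each coordinate, gives
$$P(\text{every }\Delta_J\text{ meets }H)\ge P(\Delta\cap H\ne\emptyset)^{3^k}.$$
Put $\phi_{ij}=f_{i,\xi_{ij}}$. If every $\Delta_J$ meets $H$, then one of the $3k\cdot3^k$ sign conditions in (6) fails somewhere on the corresponding $\Delta_J$. The pair $(\xi_{ij},\Delta_J)$ has the law of $(\xi_i,\Delta)$ if $J_i=j$, and that of $(\xi_i',\Delta)$ otherwise. Each failure therefore has probability at most $\epsilon$. $\Box$

### Proof of Theorem 2(i)

*Step 1: The model.* Define integers $w_1<s_1<M_1<w_2<s_2<M_2<\cdots$ by starting at $2$ and following each term $x$ by $2^{2^x}$. The logarithm of a term eventually exceeds any fixed power of the preceding term. Also $2^n\le w_n$.

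Write $X=(l_1,-r_1,\ldots,l_k,-r_k)'$, and generate it as follows.

- Choose a level $n\ge1$ with probability $2^{-n}$.
- Choose uniformly a cell of the grid of mesh $1/M_n$ in $(0,1)^k$. Draw $l_i$ and $r_i$ independently and uniformly from the left and right thirds of its $i$th side.
- With probability $1/s_n$, independently, call the point an *anchor* and replace $(l_1,r_1)$ by a uniform point of $(1,2)\times(-1,0)$. Otherwise call it *regular*.

This law has a density. The value of $X$ determines the level, the type and the cell, except for the first side of an anchor's cell.

*Step 2: The corner events.* To a box $B=\prod_i(a_i,b_i)\subset(0,1)^k$ with volume $|B|$, attach the corner event
$$A(B)=\{l_i>a_i,\ r_i<b_i\text{ for all }i\}.$$
Anchors always satisfy the conditions for $i=1$.

Fix $n\ge2$. Cut $(0,1)^k$ along its second coordinate into $w_n$ equal *windows*. Cut each window into *slabs* in $k$ different ways. In direction $1$, use $s_n$ equal slabs. In each direction $i\ge2$, use slabs of thickness $1/M_n$.

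Let $B$ be a slab and $u=P(A(B))$. Points of level below $n$ lie outside $A(B)$, because they have $r_2-l_2>1/(3M_{n-1})>1/w_n$. At each level $n'\ge n$, the event contains a fraction $|B|$ of the regular points. It contains a fraction $s_n|B|$ of the anchors in direction $1$, and a fraction $|B|$ in the other directions. Hence
$$2^{-n-1}|B|\le u\le2^{2-n}|B|.\tag{7}$$
All slabs in direction $1$ have the same value of $\ln(1/u)$, which we call $L_n$. For large $n$ we have $\ln s_n\le L_n\le s_n$. In the other directions, $\ln(1/u)\ge\ln M_n$.

Suppose that (3) fails for all sufficiently small $u$. Put $\kappa=3^{k+1}=c_d/2$. For large $n$, apply Lemma 1(a) to every $A(B)$ with $\alpha=\beta=\{\ln(1/u)\}^{-\kappa}$. Call the resulting function $f_B$.

*Step 3: A random triangle rarely meets a fixed hyperplane.* Let $Y$ be uniform on $(0,1)^k$. Given $Y$, draw the following vectors independently, for all $n$.

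- The vector $V^{(n)}$ has the conditional law of $V$ given a regular point of level $n$ whose cell contains $Y$.
- The vector $O^{(n)}$ has the conditional law of $V$ given an anchor of level $n$ whose last $k-1$ cell sides contain $Y_2,\ldots,Y_k$.

Put $\delta_n=1/(2L_n)$ and
$$\Delta_n=\operatorname{conv}\{V^{(n)},\ V^{(n+1)},\ (1-\delta_n)V^{(n)}+\delta_nO^{(n)}\}.$$
Fix a window $W$ of level $n$ and a slab $B\subset W$. Implied constants in this step depend only on $k$.

Given $Y\in B$, each of $V^{(n)},V^{(n+1)},O^{(n)}$ has the law of $V$ conditioned on a subevent of $A(B)$. By (7), the first two subevents have probability at least $u/16$. The third has probability at least $u/4$ in direction $1$, and at least $u/(4s_n)$ in the other directions. Lemma 1 shows that
$$f_B(V^{(n)}),\ f_B(V^{(n+1)}),\ f_B(O^{(n)})\in[2,2\ln(1/u)]\quad\text{given }Y\in B,\tag{8}$$
except with probability $O(L_n^{-\kappa}+s_n(\ln M_n)^{-\kappa})=O(L_n^{-\kappa})$.

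Given only $Y\in W$, the first two conditioning events have probability at least $1/(4w_n^2)$. Therefore
$$f_B(V^{(n)})\le-2,\quad f_B(V^{(n+1)})\le-2\quad\text{given }Y\in W,\tag{9}$$
except with probability $O(w_n^2L_n^{-\kappa})$. We also have
$$f_B(O^{(n)})\le2L_n\quad\text{given }Y\in W,\tag{10}$$
except with probability $O(L_n^{-\kappa})$. In direction $1$, this follows from (8), because the law of $O^{(n)}$ does not depend on $Y_1$. In the other directions, the conditioning event has probability at least $1/(w_n^2s_n)$. Then $f_B(O^{(n)})\le-2$ except with probability $w_n^2s_n(\ln M_n)^{-\kappa}=O(L_n^{-\kappa})$.

Condition (8) implies $f_B>0$ on $\Delta_n$. Conditions (9) and (10) imply $f_B<0$ on $\Delta_n$, since $-2(1-\delta_n)+2L_n\delta_n<0$. Given $Y\in W$, the $k$ slabs containing $Y$ are independent. Lemma 2 thus applies in each window with
$$\epsilon=O(w_n^2L_n^{-\kappa})=O\big(L_n^{-2\cdot3^k}\big).$$
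Averaging over the windows, we obtain for all large $n$ and every hyperplane $H$
$$P(\Delta_n\cap H\ne\emptyset)\le\eta_n:=CL_n^{-2},\tag{11}$$
where $C$ depends only on $k$.

*Step 4: The contradiction.* Fix a large $n_0$ and a slab $B$ of level $n_0$ in direction $1$. Put $f=f_B$ and $Z_n=f(V^{(n)})$. The function $f$ takes both signs, so its level sets are hyperplanes.

By (11), a fixed number $t$ lies in the closed interval between $Z_n$ and $Z_{n+1}$ with probability at most $\eta_n$. The Borel–Cantelli lemma, applied for each rational $t$, shows that $Z_n$ converges almost surely to some $Z\in[-\infty,\infty]$. Moreover,
$$P(|Z|=\infty)\le P(|Z_n|\ge t)+2\sum_{j\ge n}\eta_j.$$
Letting $t\to\infty$ and then $n\to\infty$ shows that $Z$ is finite almost surely.

Fix $t>0$ and $\rho\in(0,1]$. If $|Z_n|\le t$ and $|f(O^{(n)})-Z_n|\ge\rho$, then $f(\Delta_n)$ contains an integer multiple of $\delta_n\rho$ in $[-t-1,t+1]$. By (11), this has probability $O(\eta_n/\delta_n)\to0$. Hence
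$$f(O^{(n)})\to Z\quad\text{in probability}.\tag{12}$$

Obtain $\tilde Y$ from $Y$ by resampling its first coordinate. Given $(Y,\tilde Y)$, draw new vectors $\tilde V^{(n)}$ independently from the laws specified by $\tilde Y$, and keep the same $O^{(n)}$. The new system has the same law as the old one. Thus $\tilde Z_n=f(\tilde V^{(n)})$ converges to a limit $\tilde Z$, and (12) gives $\tilde Z=Z$ almost surely.

Given $Y\in B$, however, $\tilde Y$ is uniform on the window containing $B$. By (8) and (9),
$$P(Z_{n_0+1}\ge2,\ \tilde Z_{n_0+1}\le-2)\ge|B|/2.$$
Applying (11) to the hyperplanes $f=1$ and $f=-1$ gives
$$P(Z\ge1,\ \tilde Z\le-1)\ge\frac1{2w_{n_0}s_{n_0}}-2\sum_{n>n_0}\eta_n.$$
The sum is $o(1/w_{n_0+1})$, so the right side is positive for large $n_0$. This contradicts $Z=\tilde Z$. $\Box$

### Proof of Theorem 2(ii)

Here the points of level $n+1$ play the role of the anchors.

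*Step 1: The model and its corner events.* Let $h_1=4$ and $h_{n+1}=2^{h_n}$. Define probabilities by $p_{n+1}=p_n/h_n$ and $\sum_np_n=1$. Then $p_n=h_n^{-o(1)}$. We write $h=h_n$ when the level is clear.

Choose level $n$ with probability $p_n$, and choose a *location* $y$ uniformly from $h^{-2}\mathbb Z\cap[0,1)$. Put $X=(l,-r)'$, where $l-y$ and $y+1/h-r$ are independent and uniform on $(0,1/(2h^2))$. This law has a density, and $X$ determines the level and the location.

Consider the corner event $A_{n,y}=\{l>y,\ r<y+1/h\}$. It contains no point of level below $n$. At level $n$, it contains exactly the points with location $y$. At higher levels, it contains all locations in $[y,y+3/(4h))$ and none outside $[y,y+1/h)$. Hence its probability satisfies
$$p_n/h^2\le u\le3p_n/h^2.$$

Suppose that the assertion fails. Then $R(A)<u^{-1/2+2c}$ for some $c\in(0,1/4)$ and all sufficiently small $u$. Apply Lemma 1(a) with $\alpha=u^{1/2+c}$ and $\beta=u^c$. This gives functions $f_{n,y}$ for all $n\ge n_1$, say. Since $u=h^{-2+o(1)}$, for each fixed $c_0>0$ and all large $n$,
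$$P(f_{n,y}(V)\notin[2,5\ln h]\mid E)\le h^{-c}\quad\text{if }E\subset A_{n,y}\text{ and }P(E)\ge u/12,\tag{13}$$
$$P(f_{n,y}(V)>-2\mid E)\le h^{-c}\quad\text{if }P(E)\ge c_0p_n/h.\tag{14}$$

Divide $[0,1)$ into consecutive half-open *blocks* of length $1/(4h)$. Let $\mu_b$ and $\nu_b$ be the conditional laws of $V$ given a location in block $b$, at levels $n$ and $n+1$ respectively. Estimate (14) applies to $\mu_b$. Estimate (13) applies to the points of level $n$ with location $y$. If $y$ lies in block $b$, it also applies to $\nu_{b+1}$ and $\nu_{b+2}$.

*Step 2: A bound on $V$.* For a half-open dyadic interval $I\subset[0,1/2)$, let $\mathcal E(I)$ be the span of the gradients of those $f_{n,y}$ for which $I\subset[y,y+3/(4h_n))$. Choose $I$ to maximize $\dim\mathcal E(I)$. Then $\mathcal E(I')=\mathcal E(I)$ for every dyadic $I'\subset I$. If $y\in I$, the interval $[y,y+3/(4h_n))$ contains such an $I'$, so the gradient of $f_{n,y}$ belongs to $\mathcal E(I)$.

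Replace $V$ by its orthogonal projection onto $\mathcal E(I)$. This changes none of the variables $f_{n,y}(V)$ used below. The gradients of at most two of the functions defining $\mathcal E(I)$ span that space. Let $A^*$ be the intersection of their corner events. It contains all points of sufficiently high level with location in $I$.

By the last assertion of Lemma 1(a), $E[1_{A^*}e^{a\|V\|_\infty}]<\infty$ for some $a>0$. The events defining $\mu_b$ and $\nu_b$ have probability at least $h^{-3}$ for large $n$. Therefore
$$\|V\|_\infty\le h/2\quad\text{with probability }1-o(1)\text{ under }\mu_b\text{ and }\nu_b,\tag{15}$$
uniformly over blocks in $I$.

*Step 3: The law of $V$ does not concentrate.* Let $\lambda_n$ be the law of $V$ given level $n$ and a location in $I$. Draw $y$ uniformly from the level $n$ locations in $I$. Given $y$, draw $V^{(n)}$ from the law of $V$ at that level and location. Draw $O$ from $\nu_{b+1}$, where $b$ is the block containing $y$.

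The law of $V^{(n)}$ is $\lambda_n$. The law of $O$ is that of $V$ conditioned on an event of probability $|I|p_n/h$. It is within $O(1/h)$ of $\lambda_{n+1}$ in total variation. By (13) and (14), Lemma 2 applies to the segment $[V^{(n)},O]$ with $k=1$ and $\epsilon=2h^{-c}$. This segment therefore meets any fixed line with probability $O(h^{-c/3})$.

Let $H_n$ be the distribution function of the first coordinate under $\lambda_n$. Its jumps are $O(h_n^{-c/3})$, and $\sup|H_n-H_{n+1}|=O(h_n^{-c/3})$. Hence $H_n$ converges uniformly to a continuous distribution function.

*Step 4: The law of $V$ concentrates.* Fix blocks $b,b+1,b+2$ in $I$, and let $b'\in\{b+1,b+2\}$. Draw $y$ uniformly from the locations in block $b$, and draw $V^{(n)}$ given $y$ as before. Independently draw $O$ from $\nu_{b'}$. Put $\delta=1/(5\ln h)$ and
$$\Delta=[V^{(n)},\ (1-\delta)V^{(n)}+\delta O].$$

By (13), $f_{n,y}>0$ on $\Delta$ except with probability $2h^{-c}$. Let $y'$ be an independent location in block $b$. By (13) and (14), we have $f_{n,y'}(V^{(n)})\le-2$ and $f_{n,y'}(O)\le5\ln h$, except with probability $2h^{-c}$. These two inequalities imply $f_{n,y'}<0$ on $\Delta$.

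Given $O=o$, the hypotheses of Lemma 2 thus hold with an error $\epsilon(o)$ satisfying $E[\epsilon(O)]\le4h^{-c}$. Suppose that $h^{-2}<\|V^{(n)}-o\|_\infty\le h$. Then $\Delta$ meets the boundary of a square centered at $o$ with half-side $h(1-\delta)^s$, for some integer $0\le s\le15(\ln h)^2+1$. These boundaries lie on $O((\ln h)^2)$ lines determined by $o$. Lemma 2, Jensen's inequality and (15) give
$$P(\|V^{(n)}-O\|_\infty>h^{-2})\le O\big((\ln h)^2h^{-c/3}\big)+o(1)=o(1),$$
uniformly in $b$ and $b'$.

Let $m_{b'}$ be a median of the first coordinate under $\nu_{b'}$. Since $V^{(n)}$ and $O$ are independent,
$$P(|V^{(n)}_1-m_{b'}|>h^{-2})\le2P(|V_1^{(n)}-O_1|>h^{-2})=o(1).$$
This holds for both choices of $b'$, so $|m_{b+1}-m_{b+2}|\le2h^{-2}$ for large $n$. There are at most $4h$ blocks, so all these medians lie in an interval of length $8/h$. The last two blocks of $I$ have relative weight $o(1)$. Hence $H_n$ assigns probability $1-o(1)$ to an interval of length $9/h_n$. This contradicts Step 3. $\Box$

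### Proof of Theorem 3

*Step 1: The model and its corner events.* Let $e_i$ be the coordinate vectors. For integers $j,n\ge1$, define
$$x^0=(4j+2,2n,\ldots,2n),\qquad x^1=(4j-1/n,2n,\ldots,2n),$$
$$x^i=x^0-e_i\quad(2\le i\le d),\qquad x^{d+1}=(4j+1/n,2n,\ldots,2n).$$
Spread probability $2^{-j-n-1}/(d+2)$ uniformly over each cube $x^i+(0,(n+1)^{-2})^d$. Distribute the remaining probability $1/2$ according to the standard normal law. The resulting density is positive everywhere.

Fix $j$, and denote its cubes by $C_n^i$. Starting from the threshold $(4j-1/n,2n-1,\ldots,2n-1)$, define $d+1$ corner events by raising one coordinate.

- For $A_n^0$, raise the first coordinate to $4j+1/n$.
- For $A_n^1$, raise the first coordinate to $4j-1/(n+1)$.
- For $A_n^i$ with $2\le i\le d$, raise the $i$th coordinate to $2n$.

Each event lies in $\{X_1>4j-1,\ X_2>2n-1\}$, so its probability is at most $3\cdot2^{-j-n}$. Comparing coordinates gives two facts.

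(A) For $1\le i\le d$, the event $A_n^i$ excludes $C_n^i$. It contains all other cubes $C_n^{i'}$ and the cube $C_{n+1}^1$.

(B) The event $A_n^0$ excludes $C_n^1$ and $C_{n+1}^{d+1}$. It contains $C_n^{d+1}$, and it contains $C_n^i$ and $C_{n+1}^i$ for $i\in\{0,2,\ldots,d\}$.

*Step 2: Reduction to points.* Put $K=10d$, and choose $\epsilon_d>0$ with $36K(d+1)(d+2)\sqrt{\epsilon_d}<1$. Suppose that the assertion fails. Then we can fix $j$ so that $R(A_n^i)<1+\epsilon_d$ for all $i$ and all large $n$.

Let $f_n^i$ be $K$ times the function supplied by Lemma 1(b). Apply Markov's inequality at level $1/(2K)$. Outside an exceptional event of probability at most $6K\sqrt{\epsilon_d}\,2^{-j-n}$, we obtain
$$|f_n^i(V)|\le1\ \text{ on }A_n^i,\qquad f_n^i(V)\ge K\ \text{ off }A_n^i.\tag{16}$$
The exceptional events with indices $n-1$ and $n$ have total probability less than that of any cube $C_n^i$. Choose an outcome with $X\in C_n^i$ that avoids all of them, and let $v_n^i$ be its value of $V$.

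*Step 3: An infinite descent.* Let $v=v_n^0+\sum_{i=1}^d\beta_i(v_n^i-v_n^0)$. By (A) and (16),
$$\sum_{i=1}^d|f_n^i(v)-f_n^i(v_n^0)|\ge(K-2d+1)\sum_{i=1}^d|\beta_i|\ge2d\sum_{i=1}^d|\beta_i|.$$
Thus $v_n^0,\ldots,v_n^d$ form an affine basis of $\mathbb R^d$. For $v=v_n^{d+1}$ and $v=v_{n+1}^1$, the left side is at most $2d$, so $\sum_i|\beta_i|\le1$. For either of these two points, it follows that
$$|f(v)-\beta_1f(v_n^1)|\le3\tag{17}$$
whenever $f$ is affine and $|f(v_n^i)|\le1$ for $i\in\{0,2,\ldots,d\}$.

Put $\lambda_n=f_n^0(v_n^1)$. By (B), $\lambda_n\ge K$. Applying (17) to $f_n^0$ gives
$$|f_n^0(v_{n+1}^1)|\le\lambda_n+3\le2\lambda_n.$$
Now let $\beta$ be the coefficient $\beta_1$ of $v_{n+1}^{d+1}$ in the basis with index $n+1$. By (B), inequality (17) in this basis applies to both $f_{n+1}^0$ and $f_n^0$. It gives
$$|\beta|\lambda_{n+1}\le4,\qquad2|\beta|\lambda_n\ge K-3.$$
Hence $\lambda_{n+1}\le8\lambda_n/(K-3)\le\lambda_n/2$ for all large $n$. This contradicts $\lambda_n\ge K$. $\Box$

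### Proof of Corollary 1

Theorem 1 with $\omega(u)=u$ gives all the upper bounds. Theorem 3 gives the lower bound for vanishing relative error. Theorem 2 gives the other lower bounds for even $d$. For odd $d\ge3$, append an independent uniform variable on $(0,1)$ to the model of Theorem 2 in dimension $d-1$, and give it threshold $0$. This rules out $m\le d-1$. $\Box$

### Proof of Proposition 1

For independent components, $dQ_\theta/dP=\prod_{i=1}^mq_i(V_i)$, where each $q_i$ is nonnegative and monotone with $E[q_i(V_i)]=1$. Hence $q_i(v)\le1/\sigma_i(v)$, where
$$\sigma_i(v)=\min\{P(V_i\le v),\,P(V_i\ge v)\}.$$
Put $\Lambda=\prod_i1/\sigma_i(V_i)$. Then $G(\theta)\ge E[1_A/\Lambda]$ for every $\theta$. Since $P(\sigma_i(V_i)\le s)\le2s$, we also have $E[\Lambda^{1/2}]\le8^{m/2}$.

Take all $M_n$ slabs of level $n$ in direction $2$. Their corner events are disjoint, and each has probability $u=2^{1-n}/M_n$. Let $F$ be their union. Hölder's inequality gives
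$$(M_nu)^3=P(F)^3\le E[1_F/\Lambda]\,\big(E[\Lambda^{1/2}]\big)^2\le8^mM_nu^2\max_BR(A(B)).$$
Thus one of these events has $R(A)\ge8^{-m}4^{1-n}/u$. Since $\ln(1/u)\ge\ln M_n$ grows faster than $4^n$, inequality (3) holds for all large $n$. $\Box$

### Proof of Proposition 2

Let $V\in\mathbb R^m$. Divide $(0,1)$ into $m+2$ equal intervals $J_1,\ldots,J_{m+2}$, numbered from right to left. Given $Y$, draw $V^{(1)},\ldots,V^{(m+2)}$ independently, where $V^{(i)}$ has the conditional law of $V$ given $Y$ and $Z\in J_i$.

These points are affinely dependent. Hence there are $j\ge2$ and $C<\infty$ for which the following event $E$ has probability $p>0$: the point $V^{(j)}$ is an affine combination of $V^{(1)},\ldots,V^{(j-1)}$ whose coefficients have absolute sum at most $C$. For each integer $n\ge2$, choose an interval $I_n$ of length $1/n$ with $P(E\mid Y\in I_n)\ge p$.

Up to a null set,
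$$A_n=\{Y\in I_n,\ Z\in J_1\cup\cdots\cup J_{j-1}\}$$
is a corner event of probability at most $1/n$. Suppose that $R(A_n)\to1$. Lemma 1(b) gives affine functions $f_n$ with
$$E\big[\,|e^{-f_n(V^{(i)})}-1\{i<j\}|\ \big|\ Y\in I_n\big]\to0\quad\text{for every }i.$$
Under these conditional laws, $f_n(V^{(i)})\to0$ in probability for $i<j$, while $f_n(V^{(j)})\to\infty$. On $E$, however, $|f_n(V^{(j)})|\le C\max_{i<j}|f_n(V^{(i)})|$. This contradicts $P(E\mid Y\in I_n)\ge p$. $\Box$
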